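\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Cumulative matching indicators for linear-time transport\\ with concave costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an optimal transport plan between $N$ unit demands and $N$ unit
supplies, listed in order on a line or a circle, can be computed
deterministically in $O(N)$ operations. The cost may be any concave
non-decreasing function of the distance, known only through its values. The
method replaces the hierarchy of local indicators of Delon, Salomon and
Sobolevski by a single recursion, which describes all optimal plans. It extends
to arbitrary masses. For integer masses, the number of operations is linear in
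the total number of their binary digits.
\end{abstract}

\section{Introduction}

When the cost is a convex function of the distance, transport on the line
amounts to pairing the points in order, which takes linear time. For a concave
cost the optimal plan has a nested structure~\cite{McCann} and depends on the
cost function. Delon, Salomon and Sobolevski~\cite{DSS} approached this case
through local matching indicators. Their theorem says that a negative indicator
certifies a block of matched neighbors, provided that all indicators of lower
order are non-negative. It leads to an $O(N^2)$ algorithm for unit masses, later
extended to a cubic one for real masses~\cite{DSS2}. The best published bound
that we know for unit masses is the $O(N\log N)$ of Buss and Yianilos~\cite{BY},
which follows work of Marcotte and Suri on convex polygons~\cite{MS}. Linear
time was known for the distance itself~\cite{Aggarwal} and under the ``weak
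analyticity'' condition of~\cite{BY}, which roughly asks for a constant-time
test of where shifted copies of the cost cross each other.

In this note we obtain the optimal bound $O(N)$ for every concave cost, with no
such condition (Theorem~\ref{th:unit}). More generally, we solve a problem on
$n$ points with arbitrary masses in
\[
O\Big(\sum_{i=1}^n\log(1+\ell_i)\Big)
\]
operations, where $\ell_i$ is the number of chains through the point $i$, in the
sense of Section~\ref{sec:chains} (Theorem~\ref{th:mass}). One always has
$\ell_i<n$. If the masses are integers, then $\ell_i$ is at most the mass of
$i$, so the bound is linear in the length of the masses written in binary.

The method starts from a recursion that accounts for the indicators of all
orders at once and needs no assumption on their signs (Theorem~\ref{th:ind}). It
can be viewed as a dual form of the left-to-right scan of~\cite{BY}; weights on
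the points are also used in~\cite{MS}. Evaluating the recursion is a search for
row minima in two triangular arrays whose columns depend on the earlier minima.
For triangular arrays of size $N$, Klawe and Kleitman~\cite{KK} give the bound
$O(N\alpha(N))$, where $\alpha$ is the inverse Ackermann function, and
Chan~\cite{Chan} gives expected linear time when the array is Monge and
available in advance. Neither result suffices here, so we prove what we need.
General masses are then treated by a bisection over the chains, in which a pair
is recomputed only near the ends of the range of chains that use it.

The cost enters only through a four-point inequality. The results therefore also
cover the circle, points in convex position in the plane, and unequal total
masses on the line.

\section{Setting of the problem}\label{sec:setting}

Consider points $1,\dots,n$ with positions $x_1\le\dots\le x_n$ and non-zero
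masses $m_i$ of sum zero. A point is a demand if $m_i>0$ and a supply if
$m_i<0$. An \emph{arc} is a pair $e=\{p,q\}$ made of a demand $p$ and a supply
$q$. Its cost is a real number, written $c(e)$, $c(p,q)$ or $c(q,p)$. We
minimize
\[
C(\gamma)=\sum_e c(e)\gamma_e
\]
over the \emph{transport plans}, that is, the families $\gamma_e\ge0$ with
$\sum_{e\ni i}\gamma_e=|m_i|$ for all $i$. A \emph{matching} of a set of points
is a partition of that set into arcs. We identify it with a plan for unit
masses.

Two arcs $\{i,k\}$ and $\{j,l\}$ \emph{cross} if $i<j<k<l$. Our only assumption
is the quasi-convexity condition of~\cite{BY}:
\begin{equation}\label{eq:U}
c(p,q')+c(p',q)\le c(p,q)+c(p',q')
\quad\text{whenever $\{p,q\}$ and $\{p',q'\}$ cross.}
\end{equation}
It holds for $c(p,q)=g(|x_p-x_q|)$ with $g$ concave and non-decreasing. Indeed,
if $i$ and $j$ are of the same kind, the arcs on the left are $\{i,l\}$ and
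$\{j,k\}$, and concavity applies. Otherwise they are $\{i,j\}$ and $\{k,l\}$,
and monotonicity applies. If $g(0)=-\infty$, we assume that no demand has the
same position as a supply. Here are three further examples.
\begin{itemize}
\item On a circle of length $D$, the function $t\mapsto g(\min(t,D-t))$ is
concave on $[0,D]$. The first case above applies after a rotation of the four
points.
\item For the vertices of a convex polygon and the distance given by a norm,
\eqref{eq:U} follows from the triangle inequality.
\item On the line, a surplus of supply can be sent at zero cost to an extra
demand numbered $n+1$. The instances of \eqref{eq:U} involving this point follow
from the monotonicity of $g$.
\end{itemize}

The points are given in order. An \emph{operation} is an evaluation of $c$, an
addition, subtraction or comparison of reals, or a standard instruction on
integers of $O(\log n)$ bits.

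To break ties, set
\[
\tau(p,q)=n\,|p-q|\,(2n-|p-q|)+\mathbf 1_{p<q}
\]
for a demand $p$ and a supply $q$. The function $d\mapsto d(2n-d)$ is strictly
concave and strictly increasing on $[0,n]$, and the exchange in \eqref{eq:U}
preserves the number of arcs whose left end is a demand. Thus
$c+\varepsilon\tau$ satisfies \eqref{eq:U} strictly for every $\varepsilon>0$.
Unless otherwise stated, we replace $c$ by $c+\varepsilon\tau$ with
$\varepsilon$ sufficiently small. An algorithm does this by computing with pairs
$(c,\tau)$ in lexicographic order, at the price of a constant factor. Its output
is optimal for all small $\varepsilon$, hence also for the original cost.

\section{Chains}\label{sec:chains}

We first split the problem into problems with alternating unit masses. This
decomposition is known~\cite{Aggarwal,DSS2}. We prove it in a form that also
relates the solutions of the different pieces.

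Let $H_0=0$ and $H_i=m_1+\dots+m_i$, and let $h_0<\dots<h_L$ be the distinct
values of this sequence, so that $L<n$. Denote by $J_i$ the set of
$s\in\{1,\dots,L\}$ such that $(h_{s-1},h_s)$ lies between $H_{i-1}$ and $H_i$.
It is an interval of integers. Put
\[
\ell_i=|J_i|,\qquad X_s=\{i:\ s\in J_i\}.
\]
We call $X_s$ a \emph{chain}. The sequence $H$ passes through $(h_{s-1},h_s)$
alternately upwards and downwards, and it ends where it starts. Hence demands
and supplies alternate in $X_s$ and are equal in number.

\begin{lemma}\label{lem:chains}
Each chain $X_s$ has a unique optimal matching $M_s$. The plan
$\gamma^\star=\sum_s(h_s-h_{s-1})M_s$ is optimal, and no two of the arcs that it
uses cross. For every arc $e$, the set $S_e=\{s:\ e\in M_s\}$ is an interval.
\end{lemma}

\noindent{\bf Proof:}
Let $\gamma$ be an optimal plan. It uses no crossing arcs, since otherwise
moving some mass according to the strict form of \eqref{eq:U} would lower its
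cost.

For each point $i$, travel from $H_{i-1}$ to $H_i$ and cut this segment into
pieces of lengths $\gamma_{\{i,k\}}$, taking the partners $k$ in the order
$i-1,\dots,1,n,\dots,i+1$. We claim that a used arc $e=\{i,j\}$, $i<j$, receives
the same piece at both ends. By symmetry, suppose that $m_i>0$. Let $a$ and $b$
be the masses that $i$ and $j$, respectively, exchange with points strictly
between them. These points have no partner outside $[i,j]$, so that
$H_{j-1}-H_i=b-a$. The two pieces have length $\gamma_e$ and upper ends $H_i-a$
and $H_{j-1}-b$. They are therefore the same interval $Y_e$.

For all but finitely many $\eta\in(h_{s-1},h_s)$, the set
$M(\eta)=\{e:\eta\in Y_e\}$ is thus a matching of $X_s$, and
$C(\gamma)=\int C(M(\eta))\,d\eta$. Conversely, any choice of one matching for
each chain, with weights $h_s-h_{s-1}$, gives a plan. It follows that $M(\eta)$
is optimal for almost every $\eta$, and that any choice of optimal matchings
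gives an optimal plan.

Suppose that $X_s$ has two optimal matchings $M\ne M'$. By the preceding
argument, both are optimal plans for unit masses on $X_s$. So is their mean,
and therefore $M\cup M'$ has no crossing. This union contains an alternating
cycle on some points $i_1<\dots<i_{2k}$, with $k\ge2$. The cycle visits these
points in cyclic order, because a diagonal would be crossed by the path through
the remaining points. Its two halves are thus
\[
\{i_1,i_2\},\{i_3,i_4\},\dots,\{i_{2k-1},i_{2k}\}
\quad\text{and}\quad
\{i_2,i_3\},\dots,\{i_{2k-2},i_{2k-1}\},\{i_1,i_{2k}\}.
\]
They have equal costs, since $M$ and $M'$ are both optimal. But their sums of
$\tau$ differ by $\pm(k-1)\not\equiv0$ modulo $n$, which is impossible for small
$\varepsilon$.

Hence $M(\eta)=M_s$ for almost every $\eta\in(h_{s-1},h_s)$. This gives
$\gamma=\gamma^\star$, and $S_e$ is an interval because $Y_e$ is.
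\qed

The lemma and its proof apply, with the same $\tau$, to any subset of the points
carrying balanced masses of the same signs as before.

\section{Cumulative matching indicators}\label{sec:ind}

In this section we consider one chain and number its points $1,\dots,2N$. The
arcs are then the pairs of opposite parity. Define $y_1=0$ and
\begin{equation}\label{eq:rec}
y_j=\min\{c(i,j)-y_i:\ i<j,\ j-i\text{ odd}\},\qquad 2\le j\le 2N,
\end{equation}
and let $\pi(j)$ be the largest $i$ that attains the minimum. The
\emph{cumulative indicator} of an arc is
\[
I(i,j)=c(i,j)-y_i-y_j\ \ge 0 .
\]
These quantities determine the optimal matchings completely.

\begin{thm}\label{th:ind}
Let $c$ be any cost satisfying \eqref{eq:U}, with or without tie-breaking.
\begin{enumerate}
\item The minimal cost of a matching is $y_1+\dots+y_{2N}$. A matching is
optimal if and only if $I$ vanishes on each of its arcs.
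\item For $j=2,\dots,2N$ in turn, pair off from left to right the still
unmatched points lying strictly between $\pi(j)$ and $j$. At the end, pair off
the remaining points in the same way. Every step involves an even number of
points, and the result is an optimal matching.
\end{enumerate}
\end{thm}

To see the link with~\cite{DSS}, suppose that $\pi(k)=k-1$ for $i<k<j$. The term
of index $i$ in \eqref{eq:rec} minus the term of index $j-1$ is then
\begin{equation}\label{eq:loc}
c(i,j)-c(i,i+1)+c(i+1,i+2)-\dots-c(j-1,j),
\end{equation}
which is the local indicator of the window $\{i,\dots,j\}$. The recursion
compares all orders in one step, and it remains valid after negative indicators
have appeared. The proof rests on the following observation.

\begin{lemma}\label{lem:nest}
If $\pi(j)<k<j<l$, then $\pi(l)\ne k$.
\end{lemma}

\noindent{\bf Proof:}
Put $i=\pi(j)$. We may assume that $l-k$ is odd, so that $\{i,j\}$ and $\{k,l\}$
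are crossing arcs.

If $k-i$ is even, the maximality of $i$ gives $c(i,j)-y_i<c(k,j)-y_k$, while
\eqref{eq:U} gives $c(i,l)+c(k,j)\le c(i,j)+c(k,l)$. Adding these, we find
$c(i,l)-y_i<c(k,l)-y_k$. Thus $k$ is not a minimizer for $l$.

If $k-i$ is odd, \eqref{eq:U} reads $c(i,k)+c(j,l)\le c(i,j)+c(k,l)$. Since
$c(i,k)\ge y_i+y_k$ and $c(i,j)=y_i+y_j$, we find
$c(j,l)-y_j\le c(k,l)-y_k$. Thus $k$ is not the largest minimizer for $l$.
\qed

\noindent{\bf Proof of Theorem~\ref{th:ind}:}
We show by induction that after step $j$ the unmatched points of
$\{1,\dots,j\}$ form the list $1,\dots,\pi(\pi(j)),\pi(j),j$. Every other point
of $\{1,\dots,j\}$ lies strictly between $\pi(j')$ and $j'$ for some $j'\le j$.
By Lemma~\ref{lem:nest}, $\pi(j+1)$ therefore belongs to the list. Parities
alternate along the list and $\pi(j+1)$ has the parity of $j$, so an even number
of entries follow it. Step $j+1$ removes exactly these entries, in pairs of the
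form $\{\pi(k),k\}$. This completes the induction.

The final list runs from $1$ to $2N$. It has even length and also splits into
pairs $\{\pi(k),k\}$. We have thus built a matching on which $I$ vanishes. Both
assertions now follow from $I\ge0$ and from the identity
$C(M)=\sum_jy_j+\sum_{e\in M}I(e)$, valid for every matching $M$.
\qed

\noindent{\bf Remark.}
The local criterion of~\cite{DSS} (see also~\cite{DSS3}) can be recovered, up to
ties, from Lemma~\ref{lem:chains}. Let $W=\{a,\dots,b\}$ be a window of even size
in a chain $X$ of unit masses. Doubling the masses on $W$ gives a problem whose
chains are $X$ and $W$, so the optimal matchings of $X$ and $W$ do not cross.
Suppose that \eqref{eq:loc} is negative for $W$ and non-negative for its shorter
subwindows. Up to a constant, the cost of a matching of $W$ is the sum of
\eqref{eq:loc} over its arcs. Hence every optimal matching of $W$ contains
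$\{a,b\}$, and consecutive pairing is optimal for the interior of $W$. In $X$,
the interior points are then matched within $W$. They are in fact matched among
themselves, since otherwise both $a$ and $b$ would be matched to them, giving an
optimal matching of $W$ without $\{a,b\}$.

\section{An algorithm for balanced chains}\label{sec:unit}

A direct evaluation of \eqref{eq:rec} takes quadratic time. We now reduce this
to a constant number of operations per point, on average over the chain.

\begin{thm}\label{th:unit}
All the numbers $y_j$ and $\pi(j)$ of a chain of $2N$ points can be computed
deterministically in $O(N)$ operations. Consequently, an optimal matching of any
$N$ demands and $N$ supplies can be computed in $O(N)$ operations.
\end{thm}

Consider the two triangular arrays, with column index $i$ and row index
$j\ge i$,
\[
A_i(j)=c(2i-1,2j)-y_{2i-1},\qquad A'_i(j)=c(2i,2j+1)-y_{2i}.
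\]
The minimum of row $t$ of $A$ is $y_{2t}$, which gives access to column $t$ of
$A'$. The minimum of row $t$ of $A'$ is $y_{2t+1}$, which gives access to column
$t+1$ of $A$. It is therefore enough to search one such array with $T$ rows in
$O(T)$ operations, settling row $t$ before reading column $t+1$. Two copies of
the procedure are then run in alternation.

At a given row, a column \emph{beats} another if its entry is smaller, or if the
entries are equal and its index is larger. For $i<k$, the difference
$A_i(j)-A_k(j)$ is non-increasing in $j\ge k$ by \eqref{eq:U}, and likewise for
$A'$. Hence
\begin{equation}\label{eq:M}
\text{if $i<k$ and $i$ beats $k$ at some row, then it does so at all later rows.}
\end{equation}
Let $w(j)$ be the \emph{winner} of row $j$, that is, the column that beats all
the other columns inserted so far. By \eqref{eq:M}, $w(j)$ is non-increasing in
$j$. We shall use the algorithm of~\cite{SMAWK}: in a full rectangular array
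satisfying \eqref{eq:M}, it finds the winners of all rows in time linear in the
number of rows plus the number of columns.

As in~\cite{GG} we keep a list of candidate columns, but we only locate roughly
the rows where the winner changes. The data consist of
\begin{itemize}
\item a doubly linked list of columns in decreasing order, which contains the
winners of the current row and of all later rows;
\item an increasing list of \emph{marked} rows, which starts at the current row
and ends at $T$, each with a pointer to its winner.
\end{itemize}
Two consecutive marks $a<b$ bound a \emph{cell} $(a,b]$. Its \emph{size} is the
number of links of the column list between $w(a)$ and $w(b)$. This part of the
list contains the winners of all rows in $[a,b]$. Let $\nu(a)$ be the exponent
of $2$ in $a$, and put
\[
\kappa(r)=4(r+1)(r+2)(r+3).
\]
The \emph{excess} of a cell $(a,b]$ of size $\mu$ is
$\max\{0,\mu-\kappa(\nu(a))\}$. The next lemma keeps the excess under control.
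Its proof borrows the backtracking walk used for binary search with unreliable
answers~\cite{FRPU}.

\begin{lemma}\label{lem:refine}
In $O(\mu+1)$ operations, one can subdivide a cell of size $\mu$ and delete some
number $d$ of columns, so that the new cells have total excess at most
$\mu/2+4d$. The deleted columns win no remaining row, and the other cells are
unaffected.
\end{lemma}

\noindent{\bf Proof:}
\emph{A tree of intervals.} Take the given cell $(a_0,b_0]$ as the root of a
binary tree whose leaves are the intervals of length one. The \emph{rank}
$\rho(v)$ of any other node $v=(a,b]$ is the largest $r\le\nu(a)$ such that
$a+2^r<b$. Its children are $(a,a+2^r]$ and $(a+2^r,b]$. Nodes are created only
when needed, each in constant time, using tables of $\nu$ and
$\lfloor\log_2\rfloor$ prepared once in $O(T)$ operations.

Call $v$ short if $b-a\le2^{\nu(a)}$. A left child is always short. If $v$ is
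short and has rank $r$, then $r<\nu(a)$ and $b-a\le2^{r+1}$, so both children
are short and have length at most $2^r$. If $v$ is not short, then $r=\nu(a)$
and $\nu(a+2^r)>r$. Along a descending path, the ranks thus increase strictly
over the nodes that are not short, and then decrease strictly over the short
ones. In particular:
\begin{enumerate}
\item[(i)] each rank occurs at most twice on a descending path;
\item[(ii)] the subtree rooted at the left child of $v$ has height at most
$\rho(v)$.
\end{enumerate}

\emph{A walk in the tree.} Let $k_0>\dots>k_\mu$ be the listed columns from
$w(a_0)$ to $w(b_0)$. For the link $\lambda\in\{1,\dots,\mu\}$, let $z_\lambda$
be the first row of $[a_0,b_0]$ at which $k_\lambda$ beats $k_{\lambda-1}$, or
$b_0+1$ if there is none. We do not compute $z_\lambda$. By \eqref{eq:M}, two
comparisons decide whether it lies in a given node.

Place a pointer at the root and make one move for each $\lambda=1,\dots,\mu$ in
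turn. If $z_\lambda$ lies in the current node, move to the child that contains
it, or stay if the node is a leaf. Otherwise move to the parent, or stay if the
node is the root. At most $\mu+1$ nodes are visited, and all ancestors of a
visited node are visited. A traversal lists in order the $O(\mu+1)$ endpoints of
the visited nodes and of their children. Find the winners of these rows
by~\cite{SMAWK}.

\emph{The new cells.} If $w(a)=k_\alpha$ and $w(b)=k_\beta$, say that the node
$(a,b]$ \emph{owns} the links $\alpha<\lambda\le\beta$. The links of a node are
partitioned between its children. Starting from the root, split a node $v$ into
its children whenever $v$ is visited, is not a leaf, and owns more than
$\kappa(\rho(v))$ links. The nodes where this process stops are the new cells.

A link $\lambda$ owned by a new cell $(a,b]$ is \emph{stray} if
$z_\lambda\notin(a,b]$. If $z_\lambda\le a$, then $k_{\lambda-1}$ is beaten at
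all rows from $a$ on. It differs from $w(a)$, so it is smaller than $w(a)$ and
wins no earlier row either. If $z_\lambda>b$, then $k_\lambda$ is beaten at all
rows up to $b$. It is thus larger than $w(b)$ and wins no later row either.
Determine all stray links and then delete the columns just described. In each
new cell of length one, also delete all columns strictly between the two
winners; these win no row because $w$ is monotone. The whole construction takes
$O(\mu+1)$ operations. Since a column is adjacent to at most two links, the
number $\sigma$ of stray links is at most $2d$.

\emph{The excess.} A new cell that is a leaf now has size at most one. Any other
visited new cell $v=(a,b]$ has size at most
$\kappa(\rho(v))\le\kappa(\nu(a))$. The total excess is therefore at most
$\sigma+G$, where $G$ counts the links that are not stray and are owned by
unvisited new cells.

Let $u_1,u_2,\dots$ be the new cells from left to right. The walk treats the
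links of $u_1$, then those of $u_2$, and so on. While it treats those of $u_f$,
let $\Phi$ be the distance in the tree from the pointer to the subtree rooted at
$u_f$. A stray link increases $\Phi$ by at most one. Any other link moves the
pointer towards a leaf of that subtree, or leaves it at that leaf, and so does
not increase $\Phi$. If $u_f$ is unvisited, the pointer is outside the subtree,
and such a link decreases $\Phi$ by one.

Initially $\Phi$ is the depth of $u_1$. Let $v$ be the lowest common ancestor of
$u_f$ and $u_{f+1}$. By (ii), passing from $u_f$ to $u_{f+1}$ increases $\Phi$
by at most $\rho(v)+1+\operatorname{dist}(v,u_{f+1})$. Each split node occurs as
$v$ exactly once. The path from the root to $u_1$ and the paths from $v$ to
$u_{f+1}$ together use each of the two edges below a split node exactly once.
Since $\Phi\ge0$, we obtain
\[
G\le\sigma+\sum_{v\text{ split}}(\rho(v)+3).
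\]
By (i), a link is owned by at most two split nodes of rank $r$, so there are at
most $2\mu/\kappa(r)$ such nodes. The last sum is thus at most
\[
\sum_{r\ge0}\frac{2\mu(r+3)}{\kappa(r)}
=\frac\mu2\sum_{r\ge0}\frac1{(r+1)(r+2)}=\frac\mu2 .
\]
The total excess is at most $2\sigma+\mu/2\le4d+\mu/2$.
\qed

\noindent{\bf Algorithm 1:}
Start with column $1$ alone, and mark rows $1$ and $T$ with winner $1$. Report
$w(1)=1$. For $t=1,\dots,T-1$ do
\begin{enumerate}
\item Let $(t,b]$ be the first cell and $\mu_t$ its size. Scan its columns to
find $w(t+1)$. Unmark $t$, mark $t+1$, and delete the columns that precede
$w(t+1)$ in the list.
\item If $b>t+1$, apply Lemma~\ref{lem:refine} to $(t+1,b]$.
\item Let $b_0=t+1<b_1<\cdots$ be the marks. Compare column $t+1$ with $w(b_0)$
at row $b_0$, with $w(b_1)$ at row $b_1$, and so on, until it is beaten or the
marks run out.
\begin{enumerate}
\item If it is beaten at $b_0$, discard it.
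\item Otherwise let $b_k$ be the last mark where it wins. Delete the columns
that precede the former winner of $b_k$, and put $t+1$ at the head of the list.
Unmark $b_1,\dots,b_{k-1}$, and record $t+1$ as the winner of $b_0$ and $b_k$.
\end{enumerate}
\item Report $w(t+1)$.
\end{enumerate}

\noindent{\bf Proof of Theorem~\ref{th:unit}:}
Steps 1 and 2 keep the data valid, by the monotonicity of $w$ and
Lemma~\ref{lem:refine}. By \eqref{eq:M}, the new column in Step 3 wins an
initial segment of the remaining rows. In case (a) this segment is empty. In
case (b) it contains $b_k$ and no later mark, and the former winners of the rows
after $b_k$ are not deleted. The reported winners are therefore correct.

We now follow the total excess, which starts at zero. In iteration $t$, Steps 1
and 2 remove a cell of excess at least $\mu_t-\kappa(\nu(t))$. They replace it
by cells of total excess at most $\mu_t/2+4d_t$, where $d_t$ is the number of
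columns deleted in Step 2. In Step 3(b), the cell $(b_0,b_k]$ has size zero if
$k\ge1$, the cell starting at $b_k$ gains one link if it exists, and the later
cells are unchanged. The total excess is never negative and $\sum_td_t\le T$, so
\[
\frac12\sum_t\mu_t\le5T+\sum_{t\le T}\kappa(\nu(t))
\le5T+T\sum_{r\ge0}2^{-r}\kappa(r)=O(T).
\]
Iteration $t$ takes $O(\mu_t+1)$ operations, plus a constant for each mark or
column that it removes. We charge each removal to the creation of that mark or
column. The total is $O(T)$, which proves the first assertion.

For unit masses the $H_i$ are integers in $[-N,N]$, so a single pass distributes
the points into their chains. The second assertion then follows from
Lemma~\ref{lem:chains} and Theorem~\ref{th:ind}.
\qed

\section{An algorithm for arbitrary masses}\label{sec:mass}

Solving every chain separately would take time of order $\sum_i\ell_i$, which
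can be quadratic in $n$. The interval property in Lemma~\ref{lem:chains} allows
each $\ell_i$ to be replaced by its logarithm.

\begin{thm}\label{th:mass}
For any real masses and any cost satisfying \eqref{eq:U}, an optimal transport
plan can be computed deterministically in
$O\big(\sum_{i}\log(1+\ell_i)\big)$ operations. For integer masses, the number
of operations is $O\big(\sum_{i}\log(1+|m_i|)\big)$.
\end{thm}

We treat the chains in bisection order, as is done with level sets in total
variation problems~\cite{Hochbaum}. Put $M_s=\emptyset$ for
$s\notin\{1,\dots,L\}$.

\medskip
\noindent{\bf Algorithm 2:}
For $r=\lfloor\log_2L\rfloor,\dots,0$ (round $r$), and for each
$s\in\{1,\dots,L\}$ with $\nu(s)=r$, do
\begin{enumerate}
\item Let $F_s$ be the set of points of $X_s$ not covered by the arcs of
$M_{s-2^r}\cap M_{s+2^r}$.
\item Compute the optimal matching of $F_s$ by Theorem~\ref{th:unit}. Define
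$M_s$ as its union with $M_{s-2^r}\cap M_{s+2^r}$.
\end{enumerate}

The algorithm is correct. Indeed, the two matchings in Step 1 are empty or were
found in earlier rounds. Their common arcs belong to the optimal matching of
$X_s$ by Lemma~\ref{lem:chains}, and the rest of that matching is the unique
optimal matching of $F_s$.

The sets $X_s$ and $M_s$ will be represented implicitly. We first bound the size
of the problems that are actually solved. Put $r_i=\lceil\log_2\ell_i\rceil$,
and note that $J_i$ contains at most one multiple of $2^{r_i}$.

\begin{lemma}\label{lem:count}
One has $\sum_s|F_s|\le4\sum_i(2r_i+1)$.
\end{lemma}

\noindent{\bf Proof:}
Suppose that an arc $e$ is produced by the matching of $F_s$ in round $r$. Then
$s\in S_e$, and at least one of $s\pm2^r$ is outside $S_e$. Since $S_e$ is an
interval, $s$ is its first or its last multiple of $2^r$. Thus $e$ is produced
at most twice in each round. If $i$ is either end of $e$, then $S_e\subset J_i$,
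so $e$ is produced at most once in all the rounds $r\ge r_i$ together. In total,
it is produced at most $2r_i+1$ times.

Among the arcs used by $\gamma^\star$, an arc $\{i,j\}$ with $i<j$ is the
longest one with left end $i$ or the longest one with right end $j$. Otherwise
there would be crossing arcs $\{i',j\}$ and $\{i,j'\}$ with $i'<i<j<j'$. Each
arc can therefore be assigned to one of its ends so that no point receives more
than two arcs. Since the matching of $F_s$ produces $|F_s|/2$ arcs, the bound
follows.
\qed

\noindent{\bf Proof of Theorem~\ref{th:mass}:}
Write $B=\sum_i(r_i+1)$. Then $n\le B=O(\sum_i\log(1+\ell_i))$, and we show that
Algorithm 2 can be run in $O(B)$ operations.

We first compute the values $h_s$ and the intervals $J_i$. In a level-linked
$(2,4)$-tree, a search that starts from a given leaf and ends $d$ positions away
takes time $O(\log(2+d))$, and an insertion at a known position takes constant
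amortized time~\cite{HM}. Insert the distinct values among $H_0,\dots,H_n$ in
this order, searching for $H_i$ from the leaf of $H_{i-1}$. At most $\ell_i-1$
stored values lie strictly between the two. The sorting thus takes $O(B)$
operations, and numbering the leaves gives the ends of every $J_i$.

Before round $r$, the partner of a point $i$ has been determined in all chains
$s\in J_i$ such that $2^{r+1}$ divides $s$. Group these indices into maximal
runs with the same partner. We store the runs of $i$ in an ordered linked list,
each as a triple: first index, last index, partner. The indices $s$ of round $r$
such that $i\in F_s$ are exactly
\begin{itemize}
\item the midpoints of the gaps between consecutive runs, and
\item the first and the last multiple of $2^r$ in $J_i$, when these are odd
multiples.
\end{itemize}
A scan of the list finds them in time proportional to one plus their number. For
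each of them we append $i$ to $F_s$, with a pointer to the corresponding place
in the list of runs. Once $F_s$ is solved, the new partner of $i$ either extends
an adjacent run or starts a new one, which takes constant time. Every other
index of round $r$ in $J_i$ is interior to a run and needs no update.

The point $i$ has to be scanned only in the rounds $r<r_i$, and in round
$\nu(s)$ if $J_i$ contains a multiple $s$ of $2^{r_i}$. One pass over
$i=1,\dots,n$ builds the list of points to scan in each round, in $O(B)$
operations. These lists are increasing, so each $F_s$ is collected in increasing
order, as Theorem~\ref{th:unit} requires. The rounds therefore take
$O(B+L+\sum_s|F_s|)$ operations, which is $O(B)$ by Lemma~\ref{lem:count}.

After round $0$, a run $(a,b,j)$ of the point $i$ gives
$\gamma^\star_{\{i,j\}}=h_b-h_{a-1}$, and $\gamma^\star$ is optimal by
Lemma~\ref{lem:chains}. Finally, integer masses make all the $h_s$ integers, so
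that $\ell_i\le|m_i|$.
\qed

The most favorable case is that of unit masses, or more generally of integer
masses with bounded geometric mean. The time is then $O(n)$, which is optimal
because a plan uses at least $n/2$ arcs. This remains true on the line with
unequal total masses, since the extra point of Section~\ref{sec:setting}
contributes only $O(\log n)$. In the least favorable case the bound is
$O(n\log n)$, and we do not know whether linear time is possible for all real
masses. The constants have not been optimized, and we make no claim about
practical running times.

\end{document}
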